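# A Simple Proof of the Approximation Ratios of Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we give a short, self-contained proof of the main result of Sato, Yamada, and Kashima on graph neural networks (GNNs). On graphs of maximum degree $\Delta$, GNNs are exactly as powerful as distributed local algorithms, and their optimal approximation ratios are $\Delta+1$ for minimum dominating set and $2$ for minimum vertex cover. The hardest ingredient, which the original proof cites, is a constant-round $2$-approximation for vertex cover. We show that a textbook rule suffices: raise all edge weights together, and freeze an edge when the weights at one of its ends sum to one. By Dickson's lemma, the times at which an edge can freeze lie in a finite set that depends only on $\Delta$. The rest of the result follows from one induction on injective layers and one symmetric graph.

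## 1 Introduction

Graph neural networks (GNNs) label the nodes of a graph by repeatedly combining information from neighbors. When the labels encode a solution to a combinatorial problem, it is natural to ask which approximation ratio can be guaranteed with a depth that does not grow with the graph.

Sato, Yamada, and Kashima [17] answered this question for graphs of maximum degree $\Delta$. Their main result has two parts. First, three classes of GNNs solve the same problems as three models of distributed local algorithms, and one concrete architecture, the consistent port numbering GNN (CPNGNN), captures the strongest class [17, Theorems 1 and 3]. Second, the optimal ratio of this architecture is $\Delta+1$ for minimum dominating set and $2$ for minimum vertex cover [17, Theorems 4 and 7].

Their proof of the first part uses a simulation of messages, a reconstruction of local views, and universal approximation. The second part is imported from distributed computing. Its most substantial ingredient is the vertex cover algorithm of Åstrand et al. [3], which runs a matching algorithm on a sequence of auxiliary graphs.

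In this paper, we prove both parts from the definitions. Our contributions are the following.

- We show that uniformly raising edge weights is already a constant-round algorithm. This gives ratio exactly $2$ for vertex cover without auxiliary graphs, matching subroutines, colorings, port numbers, or induction on the degree. This is the new step.
- We derive the equivalence with local algorithms and the universality of CPNGNNs from a single induction.
- We obtain both lower bounds, for every $\Delta$, from a standard symmetry of complete graphs.

The simplification has a cost in depth. The theorems of [17] require only that the depth be a function of $\Delta$, and we prove this. Our argument does not recover the $O(\Delta^2)$ round bound of [3].

## 2 Related Work

### 2.1 Graph Neural Networks

Xu et al. [19] showed that GNNs with injective layers match the Weisfeiler-Lehman test. We apply their injectivity principle to local algorithms. Sato et al. [17] used identity matrices to collect local views of nonnegative integer features. We use nearly the same matrices, but never reconstruct a view. Two further devices are borrowed: retaining both signs of a vector before a ReLU [18], and fitting finitely many points through a triangular system [20]. He and Vitercik [13] designed GNNs that imitate primal-dual algorithms, including ones that increase dual variables uniformly.

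### 2.2 Distributed Local Algorithms

Angluin [2] introduced port numbering and the associated symmetry arguments. Hella et al. [14] classified the models used here. The lower bounds cited in [17] include those of Czygrinow et al. [9] and Lenzen and Wattenhofer [16], which are harder than necessary here because they allow unique identifiers. For anonymous networks and odd $\Delta$, the complete graph example appears in [4, Remark 1].

Bar-Yehuda and Even [6] showed that the saturated nodes of a maximal fractional matching form a $2$-approximate vertex cover. Åstrand et al. [3] computed such a matching locally. They form the bipartite double cover, find a maximal matching in it by proposals, and project it to a half-integral matching. They then show that the unfinished subgraph has smaller degree, and repeat with halved capacities. This is the simplest earlier proof that we know, and it is the construction used recently by Amiri et al. [1, Section 3.1]. Åstrand and Suomela [5] used color reduction to obtain a faster algorithm, and also one that needs no port numbers. Dahal and Suomela [10] gave another construction by induction on $\Delta$.

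Uniform raising is itself classical. It is known as progressive filling in the study of max-min fairness [7], and it is a standard primal-dual rule [12]. Parallel primal-dual algorithms such as [15] limit their running time by freezing nearly saturated nodes, which gives ratio $2+\varepsilon$. To our knowledge, it has not been observed that exact uniform raising with unit capacities needs only a number of steps bounded in terms of $\Delta$.

## 3 Preliminaries

### 3.1 Problem Setting

We work in the setting of [17].

**Notation.** Graphs $G=(V,E)$ are finite and simple. We write $\mathcal N(v)$ for the neighbors of $v$, and $[k]=\{1,\dots,k\}$.

**Assumption 1 (Bounded Degrees).** All degrees are at most a given integer $\Delta\ge1$.

**Assumption 2 (Finite Features).** Each node has a feature $x_v$ from a fixed finite set of real vectors. In Section 4 this set is arbitrary. In Section 5, $x_v$ is the one-hot encoding of $\deg(v)$.

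**Port Numbering.** A consistent port numbering amounts to an ordering of the neighbors of each node. We write $p_{\rm tail}(v,i)$ for the $i$-th neighbor of $v$, and $p_{\rm n}(v,i)$ for the position of $v$ in the ordering at that neighbor.

**Graph Problems.** A graph problem specifies the acceptable labelings $V\to Y$ of each graph, where $Y$ is finite. A class of models *solves* the problem if, for each $\Delta$, one member of the class returns an acceptable labeling on every input and under every consistent port numbering. The depth and width of this member may depend on $\Delta$.

### 3.2 Known Model Classes

**GNNs.** For an assignment $z=(z_v)_{v\in V}$ and $\mathcal L\in\{\mathrm{SB},\mathrm{MB},\mathrm{VV_C}\}$, define the *aggregate* at $v$ by

$$
\mathrm{Agg}_v(z)=
\begin{cases}
\big(z_v,\ \mathrm{Set}(z_u\mid u\in\mathcal N(v))\big) & (\mathrm{SB}),\\
\big(z_v,\ \mathrm{Multiset}(z_u\mid u\in\mathcal N(v))\big) & (\mathrm{MB}),\\
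\big(z_v,\ (z_{p_{\rm tail}(v,i)},\,p_{\rm n}(v,i))_{i\in[\Delta]}\big) & (\mathrm{VV_C}).
\end{cases}
$$

Entries with $i>\deg(v)$ are blank. An $\mathcal L$-GNN with $L$ layers computes real vectors

$$z^{(1)}_v=x_v,\qquad z_v^{(l+1)}=f^{(l)}\big(\mathrm{Agg}_v(z^{(l)})\big)\quad(l\in[L]),$$

and labels $v$ by a function of $z_v^{(L+1)}$. These functions are unrestricted. Every SB-GNN is an MB-GNN, and every MB-GNN is a $\mathrm{VV_C}$-GNN.

**CPNGNNs.** A CPNGNN is a $\mathrm{VV_C}$-GNN with layers $f^{(l)}(a)=\mathrm{ReLU}(W^{(l)}a)$. Here the aggregate $a$ is concatenated into one vector, with blanks written as zeros. This loses no information, because port numbers are positive. The label is the index of the largest output of a multilayer perceptron applied to $z_v^{(L+1)}$.

**Distributed Local Algorithms.** An algorithm in the $\mathcal L(1)$ model starts from the states $s_v^{(1)}=x_v$ and runs for a fixed number $L$ of rounds. In round $l$, node $u$ sends $\mu^{(l)}(s_u^{(l)},j)$ to its $j$-th neighbor. Each node then computes its next state from its current state and the messages received. Its final state determines its label.

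In $\mathrm{VV_C}(1)$, messages are received in port order. In $\mathrm{MB}(1)$ and $\mathrm{SB}(1)$, the function $\mu^{(l)}$ ignores $j$, and a node sees only the multiset or the set of messages, respectively. States and messages may come from arbitrary sets. As in [17], the degree is supplied to a node through its feature.

## 4 GNNs with Injective Layers

We begin with the first part of the main result. All proofs are in Appendix A.

**Theorem 1** ([17, Theorems 1 and 3]). *For each $\mathcal L\in\{\mathrm{SB},\mathrm{MB},\mathrm{VV_C}\}$, the $\mathcal L$-GNNs and the $\mathcal L(1)$ algorithms solve the same graph problems. CPNGNNs solve the same graph problems as $\mathrm{VV_C}$-GNNs.*

Intuitively, a network need not imitate an algorithm round by round. If its layers discard nothing, its last embedding determines the output of every algorithm with the same number of rounds. Only finitely many embeddings occur, so a perceptron can store the corresponding labels.

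## 5 Optimal GNNs for Combinatorial Problems

### 5.1 Uniform Filling

Given edge weights $y_e\ge0$, let $\ell(v)=\sum_{e\ni v}y_e$ be the *load* of $v$. A node is *full* if its load is $1$. An edge is *open* if neither of its ends is full.

We would like to raise all open edges together until another node becomes full. Finding that moment appears to require a minimum over the whole graph. Instead, we list in advance every moment at which a node could become full in any graph.

**Levels.** Set $t_0=0$. Given $t_0<\dots<t_m$, call a number $t>t_m$ a *candidate* if

$$kt+s=1$$

for some $k\in[\Delta]$ and some sum $s$ of $\Delta-k$ terms from $\{t_0,\dots,t_m\}$, with repetitions allowed. There are finitely many candidates. Let $t_{m+1}$ be the smallest one, and stop with $T=m$ if there is none.

The levels depend only on $\Delta$. For example, for $\Delta=3$ they are $0,\frac13,\frac12,\frac23,1$.

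> **Algorithm 1: Uniform filling**
>
> **Require:** A graph of maximum degree at most $\Delta$.
> **Ensure:** A vertex cover.
>
> 1. Set $y_e\leftarrow0$ for every edge $e$.
> 2. For $m=1,\dots,T$, set $y_e\leftarrow t_m$ simultaneously for all open edges $e$.
> 3. Return the full nodes.

**Theorem 2.** *For every $\Delta$, the sequence of levels is finite. Algorithm 1 returns a vertex cover of at most twice the minimum size, and an MB-GNN computes its output.*

The reason for finiteness is that each new level gives a new way to write $1$ as a sum of $\Delta$ levels. No such sum can dominate another term by term, so Dickson's lemma [11] allows only finitely many. The appendix includes the short proof of that lemma.

### 5.2 Ratios that GNNs Can/Cannot Achieve

We now state the second part of the main result. Both statements hold for every $\Delta\ge1$.

**Minimum Dominating Set Problem.** Here, selecting every node is optimal in the worst case.

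**Theorem 3** ([17, Theorem 4]). *A CPNGNN achieves ratio $\Delta+1$ for minimum dominating set, and no $\mathrm{VV_C}$-GNN achieves a smaller ratio.*

**Minimum Vertex Cover Problem.** Here, uniform filling is optimal in the worst case.

**Theorem 4** ([17, Theorem 7]). *A CPNGNN achieves ratio $2$ for minimum vertex cover, and no $\mathrm{VV_C}$-GNN achieves a smaller ratio.*

The lower bounds apply in particular to CPNGNNs, MB-GNNs, and SB-GNNs. Theorem 2 also recovers the fact, due to [5], that ratio $2$ needs no port numbers. Appendix B gives an explicit network of width three with this ratio.

The further results of [17], on the hierarchy of classes, colored inputs, and matchings, combine Theorem 1 with other known results on local algorithms. Those deductions are unchanged, and we do not repeat them.

## 6 Conclusion

In this paper, we proved the equivalence of GNNs and local algorithms, together with the optimal ratios for dominating set and vertex cover, without importing a theorem from distributed computing. The key observation is that uniform filling follows one finite schedule on all graphs of maximum degree at most $\Delta$. We leave open how fast the length of this schedule grows with $\Delta$.

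## A Proofs

**Proof of Theorem 1.** An $\mathcal L$-GNN is an $\mathcal L(1)$ algorithm in which each node sends its embedding, together with the outgoing port number in the $\mathrm{VV_C}$ case.

Conversely, fix an $\mathcal L(1)$ algorithm with $L$ rounds. By Assumptions 1 and 2 and induction, only finitely many aggregates and embeddings occur at each layer of a GNN, over all inputs. We can therefore choose $L$ layers that are injective on the aggregates that occur. For SB and MB, let each layer number these aggregates. For $\mathrm{VV_C}$, use the CPNGNN layer

$$a\longmapsto\big(\mathrm{ReLU}(a),\ \mathrm{ReLU}(-a)\big),$$

which is injective because the difference of its two halves is $a$.

We claim that $s_v^{(l)}=\varphi_l(z_v^{(l)})$ for a function $\varphi_l$ independent of the input and of $v$. For $l=1$, take the identity. Suppose the claim holds for $l$. By injectivity, $z_v^{(l+1)}$ determines $\mathrm{Agg}_v(z^{(l)})$. Applying $\varphi_l$ to the embeddings in this aggregate gives $\mathrm{Agg}_v(s^{(l)})$. This contains the state of $v$, and applying $\mu^{(l)}$ to its neighbor entries gives the set, multiset, or vector of messages that $v$ receives. These determine $s_v^{(l+1)}$, which proves the claim.

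Thus the algorithm's label at $v$ is $g(z_v^{(L+1)})$ for some function $g$. This proves the first assertion.

For the second, it remains to implement $g$ by a perceptron on the finitely many final embeddings $q_1,\dots,q_N$. Choose a vector $w$ orthogonal to none of their pairwise differences. Index them so that the numbers $b_i=\langle w,q_i\rangle$ increase, and take $b_0<b_1$. Use the hidden units

$$h_j(q)=\mathrm{ReLU}(\langle w,q\rangle-b_{j-1})\qquad(j\in[N]).$$

The matrix $(h_j(q_i))_{i,j}$ is triangular with positive diagonal, so it is invertible. Hence some linear output layer sends every $q_i$ to the one-hot vector of $g(q_i)$. ∎

We have taken the perceptron to use ReLU, like the other layers. For a sigmoidal perceptron, one instead approximates these finitely many one-hot vectors within $1/3$ by universal approximation [8], as in [17].

**Proof of Theorem 2.**

*The levels are finite.* Suppose they are not. For each $m\ge1$, the definition of $t_m$ gives a $\Delta$-tuple $a_m$ of levels with sum $1$ and largest entry $t_m$. Since $t_0<t_1<\cdots$, every nonempty set of levels has a least element. Every infinite sequence of levels therefore has an infinite nondecreasing subsequence: repeatedly take a least term of the remaining tail. Passing to such a subsequence in each of the $\Delta$ coordinates in turn, we find $m<m'$ with $a_m\le a_{m'}$ in every coordinate. Both tuples sum to $1$, so they are equal. But their largest entries differ, a contradiction.

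*The output is a cover.* We show that the following invariant holds after $m$ rounds:

> All weights lie in $\{t_0,\dots,t_m\}$, all open edges have weight $t_m$, and all loads are at most $1$.

It holds for $m=0$. Assume it for some $m\le T$, and consider a node with $k\ge1$ open edges. Let $s$ be the total weight of its other edges. After padding with $t_0=0$, this is a sum of $\Delta-k$ terms from $\{t_0,\dots,t_m\}$. The node is not full, so $kt_m+s<1$, and $(1-s)/k$ is a candidate. Consequently,

$$m<T\qquad\text{and}\qquad kt_{m+1}+s\le1. \tag{1}$$

The second inequality says that the load of this node is at most $1$ after the next round. Nodes without open edges keep their loads. In particular, full nodes stay full, so any edge that is open after the next round was raised to $t_{m+1}$ in that round. This proves the invariant.

By the first inequality in (1), no edge is open after $T$ rounds. Hence the set $C$ of full nodes is a vertex cover.

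*The ratio is $2$.* As in [6], every vertex cover $C^*$ satisfies

$$|C|\le\sum_{v\in V}\ell(v)=2\sum_{e\in E}y_e\le2\sum_{v\in C^*}\ell(v)\le2|C^*|.$$

*The algorithm is an MB-GNN.* Use the embedding $r_v=1-\ell(v)$, which a first layer sets to $1$. Round $m$ adds $t_m-t_{m-1}$ to each edge whose ends both have positive embeddings. It therefore performs the update

$$r_v\leftarrow\mathrm{ReLU}\Big(r_v-(t_m-t_{m-1})\cdot\big|\{u\in\mathcal N(v):r_u>0\}\big|\Big), \tag{2}$$

where the ReLU keeps full nodes at zero. This is an MB layer. At the end, $v$ is selected if and only if $r_v=0$. ∎

**Lemma 5.** *For each $d\in[\Delta]$, the complete graph $K_{d+1}$ has a consistent port numbering under which every $\mathrm{VV_C}$-GNN with degree features gives all nodes the same label.*

**Proof of Lemma 5.** Identify the nodes with the integers modulo $d+1$, and let the $i$-th neighbor of $v$ be $v+i$. Then $p_{\rm n}(v,i)=d+1-i$ does not depend on $v$. All nodes start with the same feature. If their embeddings agree at one layer, so do their aggregates, and hence their next embeddings. ∎

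**Proof of Theorem 3.** A node dominates at most $\Delta+1$ nodes, so every dominating set has size at least $|V|/(\Delta+1)$. The constant network that selects all nodes therefore achieves ratio $\Delta+1$. On $K_{\Delta+1}$, Lemma 5 forces a network that returns a dominating set to select all $\Delta+1$ nodes, although one suffices. ∎

**Proof of Theorem 4.** Theorem 2 gives an MB-GNN with ratio $2$. It is also a $\mathrm{VV_C}$-GNN, so Theorem 1 gives a CPNGNN with ratio $2$. On $K_2$, Lemma 5 forces a network that returns a vertex cover to select both nodes, although one suffices. ∎

## B How to Calculate the Weights for Vertex Cover

This section is not needed for the proofs above. It writes (2) directly as a CPNGNN of width three, without using Theorem 1.

The levels are rational and can be computed from their definition. Let $D$ be a common denominator, and put $c_m=D(t_m-t_{m-1})$. Node $v$ stores the vector $(R_v,S_v,1)$, where

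$$R_v=Dr_v,\qquad S_v=\mathrm{ReLU}(R_v-1).$$

Since $R_v$ is a nonnegative integer, $R_v-S_v$ equals $1$ if $r_v>0$ and $0$ otherwise.

The features are one-hot, so a first weight matrix whose columns all equal $(D,D-1,1)^\top$ produces the initial vectors. Round $m$ is the layer

$$(R_v,S_v,1)\leftarrow\mathrm{ReLU}(B_v,\ B_v-1,\ 1),\qquad B_v=R_v-c_m\sum_{u\in\mathcal N(v)}(R_u-S_u).$$

The argument of the ReLU is linear in the aggregate, because the constant $1$ is a stored coordinate and blanks contribute zero. After $T$ rounds, give the label "selected" the score $1-R_v+S_v$, and give the other label the score $R_v-S_v$. The resulting network returns exactly the cover of Algorithm 1.
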